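\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\iin}[1]{\llbracket #1 \rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tsum}{{\textstyle\sum}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\it Proof#1}\ }

\title{Barrier Parameters for Nonsymmetric Cones\\ with Triangular Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every proper cone has a self-concordant barrier with parameter equal to its dimension, and a homogeneous cone has one with parameter equal to its rank.
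We consider cones with an intermediate amount of symmetry.
We show that a proper cone preserved by a connected unipotent group, with interior orbits of codimension $m$, has a logarithmically homogeneous self-concordant barrier with parameter at most $\exp(O(m^8))$, regardless of its dimension.
The conjugate gradient of this barrier is determined by a convex problem in $m$ variables, although we do not give an efficient way to evaluate the barrier.
Exponential growth is unavoidable: for every $m\ge3$ we construct a spectrahedral cone with orbit codimension at most $m$ that requires parameter at least $1.02^m$.
\end{abstract}

\section{Introduction}

Interior point methods solve a conic problem in $O(\sqrt{\nu}\log(1/\varepsilon))$ iterations, where $\nu$ is the parameter of a barrier for the cone.
Two classical results describe how small $\nu$ can be.
Nesterov and Nemirovskii \cite{NN} showed that $\nu=O(n)$ is possible for every proper cone of dimension $n$, and the bound is now known to be $n$ \cite{HilC,LY}.
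G\"uler and Tun\c{c}el \cite{GT} showed that the best parameter of a \emph{homogeneous} cone is its rank, which can be arbitrarily small compared with $n$.
Their result rests on the theory of Vinberg \cite{Vin}, by which a homogeneous cone has a transitive group of triangular automorphisms.

Many useful nonsymmetric cones are not homogeneous but still have a large triangular group.
Kapelevich, Andersen and Vielma \cite{KAV} reduce the gradient of the conjugate barrier, which is needed by the algorithm of Dahl and Andersen \cite{DA}, to a univariate calculation for seven cones.
Four of these (the logarithm, log-determinant, hypograph power and root-determinant cones) have triangular groups with orbits of codimension one.
As we recall in Section~\ref{sec:conj}, this is why a single unknown remains.
The two matrix cones among the four also have barrier parameters far below their dimensions.
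This raises the question of whether triangular symmetry alone is enough to remove the dimension from the barrier parameter.

Results between the two classical ones have so far concerned particular families of cones.
Hildebrand \cite{HilA} classified the three-dimensional cones with orbits of codimension at most one and computed their canonical barriers.
Valiakhmetov, Obzherin, Chernov and Hildebrand carried out the classification in dimension four \cite{VOCH1}, and reduced the equation for the canonical barrier to an ordinary differential equation for several families \cite{VOCH2}.
We are not aware of a bound independent of the dimension that allows arbitrary orbit codimension.

We measure symmetry by the codimension $m$ of the orbits of a connected unipotent group of automorphisms.
The trivial group gives $m=n$, and the unipotent part of Vinberg's group gives $m$ equal to the rank.
Both classical results therefore say that $\nu\le m$, and one might expect $\nu=O(m)$ in general.
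We show that $m$ does control the parameter, but that no polynomial bound holds.
\begin{description}
\item[Upper bound.] Every proper cone with such a group has a barrier with parameter at most $\exp(O(m^8))$ (Theorem~\ref{thm:upper}). For a triangular group of rank $r$ with orbits of codimension $k$, one can take $m=k+r$.
\item[Lower bound.] For $m\ge3$, some spectrahedral cones with orbit codimension at most $m$ require parameter at least $1.02^m$ (Theorem~\ref{thm:lower}).
\item[Conjugate information.] The barrier in the upper bound can be chosen invariant. Its conjugate gradient is then determined by a convex problem in $m$ variables, or $k$ variables in the triangular case (Proposition~\ref{prop:conj}).
\end{description}
The upper bound is an existence result, and it makes no use of compact symmetries such as rotations.
We do not close the gap between the two bounds.

Both proofs compare the length of a decreasing chain in the cone with the distance between its ends.
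For the upper bound we find a large subgroup that acts by quadratic polynomials, like the translations in the inductive construction of homogeneous cones \cite{Vin,Rot}, and we use it to show that chains are short.
We turn this into a convex function by taking an infimum over random processes, an idea borrowed from Pisier's renorming theorem \cite{Pis}.
For the lower bound we lengthen a chain by a constant factor while increasing $m$ by three.
As in \cite{ABGJ}, the data are powers of a small parameter, so that only exponents need to be tracked.

\section{Preliminaries}

\subsection{Notation}

All vector spaces are real and finite-dimensional.
We write $V^\ast$ for the dual of $V$, $A^\top$ for the adjoint of a linear map, and $\iin{n}\coloneqq\{1,\dots,n\}$.
The dual of a proper cone $\K\subset V$ is $\K^\ast\subset V^\ast$, and $\preceq$ is the order induced by either cone.
Constants in $O(\cdot)$ are absolute unless stated otherwise.
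Symbols introduced inside a proof are local to that proof.

\subsection{Cones and Barrier Functions}

For $x,x'\in\intr(\K)$ and $h\in V$, define:
\[
|h|_x\coloneqq\min\{\lambda:-\lambda x\preceq h\preceq\lambda x\}
=\max_{y\in\K^\ast\setminus\{0\}}\frac{|\ip yh|}{\ip yx},
\qquad
d(x,x')\coloneqq\log\max\{|x|_{x'},|x'|_x\}.
\]
The function $d$ is Thompson's metric \cite{Tho}, and we also use it on $\intr(\K^\ast)$.
For $v\in\K$ we have $d(x,x+v)=\log(1+|v|_x)$.

We call $f:\intr(\K)\to\bbR$ \emph{$\theta$-homogeneous} if $f(\lambda x)=f(x)-\theta\log\lambda$ for $\lambda>0$.
A convex $\theta$-homogeneous function is nonincreasing for $\preceq$.
To see this, take $v\in\intr(\K)$ and let $s\downarrow0$ in $f(x+v)\le(1-s)f(x)+sf(x+v/s)$.
Such a function is therefore $\theta$-Lipschitz for $d$.

A $\nu$-LHSCB (logarithmically homogeneous self-concordant barrier) is a convex $\nu$-homogeneous $C^3$ function $f$ that tends to infinity at the boundary and satisfies $|\nabla^3f(x)[h,h,h]|\le2(\nabla^2f(x)[h,h])^{3/2}$.
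We write $g$ and $H$ for its gradient and Hessian, and $\nu(\K)$ for the infimum of the parameters of LHSCBs for $\K$.
The \emph{chain constant} $\rho(\K)\ge1$ is the least number such that:
\[
\tsum_{t\in\iin N}\,d(x_{t-1},x_t)\le\rho(\K)\,d(x_0,x_N)
\qquad\text{whenever }x_0\succeq x_1\succeq\dots\succeq x_N\text{ in }\intr(\K).
\]

\begin{lemma}\label{lem:rho}
$\rho(\K)\le\nu(\K)$.
\end{lemma}
\pf{}
A $\nu$-LHSCB satisfies $|v|_x\le\ip{H(x)v}v^{1/2}\le-\ip{g(x)}v$ for $v\in\K$ \cite[Theorem 2.1.1, Corollary 2.3.1]{NN}.
Integration gives $f(x)-f(x+v)\ge\log(1+|v|_x)$.
The length of a chain is thus at most $f(x_N)-f(x_0)\le\nu\,d(x_0,x_N)$.
\qed

\subsection{Unipotent Groups}

A \emph{unipotent group} is a group $U=\exp(\fu)$, where $\fu$ is a Lie algebra of nilpotent operators on $V$.
In particular it is connected.
Every invariant subspace is part of a complete invariant flag.
In the representations obtained from $V$ by taking subspaces, quotients and duals, the orbits are closed and the stabilizers are again unipotent groups \cite[Sections 1.1, 1.2 and 3.1]{CG}.

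Suppose that $U$ lies in the group $\Aut(\K)$ of linear automorphisms of $\K$.
We call $m\coloneqq\dim V-\dim U$ its \emph{orbit codimension}.
For fixed $x\in\intr(\K)$ and $y\in\intr(\K^\ast)$ there is a constant $C$ with:
\begin{equation}\label{eq:pos}
\|A\|\le C\ip y{Ax}\qquad\text{for all linear maps with }A\K\subset\K.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in\intr(\K)$ and $0\ne\xi\in\fu$.
The polynomial $t\mapsto e^{t\xi}$ has even degree $2j\ge2$, and $\xi^{2j}x\in\K\setminus\{0\}$.
In particular $\fu x$ has codimension $m$.
Moreover $U$ fixes some $z\in\K\setminus\{0\}$, and $z\notin\fu x$.
\end{lemma}
\pf{}
By \eqref{eq:pos}, $e^{t\xi}$ has the same degree as the positive polynomial $\ip y{e^{t\xi}x}$.
The leading coefficient of a polynomial curve in $\K$ lies in $\K$.
Next choose a basis $\xi_1,\xi_2,\dots$ of $\fu$ whose initial segments span ideals.
If $v\in\K\setminus\{0\}$ is annihilated by $\xi_1,\dots,\xi_{i-1}$, then the leading coefficient of $e^{t\xi_i}v$ is annihilated by $\xi_1,\dots,\xi_i$.
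Repeating this produces $z$.
Finally, $z=\xi x$ would imply $\xi^2x=0$.
\qed

\begin{lemma}\label{lem:avg}
Let $\mathcal C$ be a nonempty convex set of convex $\theta$-homogeneous functions.
Suppose it is closed under locally uniform limits, addition of constants, and composition with $\Aut(\K)$.
For any solvable group $G\subset\Aut(\K)$ there is $f\in\mathcal C$ such that $f\circ u-f$ is a constant $\chi(u)$ for each $u\in G$.
If $G$ is unipotent then $\chi=0$.
\end{lemma}
\pf{}
Fix $x_0\in\intr(\K)$.
By the Arzel\`a--Ascoli theorem, $\{f\in\mathcal C:f(x_0)=0\}$ is compact.
A solvable group of continuous affine maps of a compact convex set in a locally convex space has a fixed point \cite{Day}.
We apply this to the maps $f\mapsto f\circ u-f(ux_0)$.
For nilpotent $\xi$, the quantity $n|\chi(e^\xi)|=|\chi(e^{n\xi})|\le\theta\,d(x_0,e^{n\xi}x_0)$ grows at most logarithmically in $n$, so $\chi(e^\xi)=0$.
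\qed

\section{Barrier Parameters}

We state the bounds in this section and postpone the longer arguments to Sections~\ref{sec:upperproofs} and~\ref{sec:lowerproof}.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\K$ be a proper cone and $U\subset\Aut(\K)$ a unipotent group with orbit codimension $m$.
Then $\K$ admits an LHSCB $f$ with parameter at most $\exp(O(m^8))$.
Given a solvable group $G\subset\Aut(\K)$, we can choose $f$ so that $f\circ u-f$ is constant for each $u\in G$.
\end{theorem}

A \emph{triangular group} is a connected Lie group of matrices that are upper triangular in some basis.
The strictly upper triangular elements of its Lie algebra form a subalgebra, whose codimension is the \emph{rank} of the group.
Applying Theorem~\ref{thm:upper} to this subalgebra gives the following.

\begin{corollary}
If $\Aut(\K)$ contains a triangular group of rank $r$ and dimension $\dim V-k$, then $\nu(\K)\le\exp(O((k+r)^8))$.
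\end{corollary}

The proof of the theorem has four parts.
We call a unipotent group $U$ \emph{quadratic} if it is the image of a map:
\[
u(b)=I+\xi_b+Q(b),
\]
where $b$ ranges over a vector space, $b\mapsto\xi_b$ is linear with image $\fu$, and the entries of $Q$ are quadratic forms.
An example is the action $X\mapsto(I+b)X(I+b)^\top$ of strictly triangular matrices $b$ on symmetric matrices.
We write $\mathcal N_x\coloneqq(\fu x)^\perp\subset V^\ast$, which has dimension $m$ for $x\in\intr(\K)$.

\begin{proposition}\label{prop:quad}
A unipotent group $U\subset\Aut(\K)$ with orbit codimension $m$ has a quadratic subgroup $B$ with $\dim U-\dim B\le m^2$.
\end{proposition}
The proof is given in Section~\ref{sec:quad}.

\begin{proposition}\label{prop:chain}
Let $U\subset\Aut(\K)$ be quadratic with orbit codimension $m$, and let $\kappa\coloneqq4^m$.
For each $x\in\intr(\K)$ there is $\bar y_x\in\mathcal N_x$ with:
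\begin{equation}\label{eq:center}
\ip{\bar y_x}x\le\kappa,\qquad |v|_x\le\ip{\bar y_x}v\quad\forall v\in\K.
\end{equation}
Moreover $\rho(\K)\le\exp(O(m^3))$.
\end{proposition}
The proof is given in Section~\ref{sec:chain}.
A \emph{$\theta$-potential} is a convex $\theta$-homogeneous function $\Phi$, not necessarily smooth, with $\Phi(x+v)\le\Phi(x)-\log(1+|v|_x)$ for all $x\in\intr(\K)$ and $v\in\K$.

\begin{proposition}\label{prop:pot}
Suppose that for some $\kappa$, every $x\in\intr(\K)$ has a functional satisfying \eqref{eq:center}.
Then $\K$ has a $\theta$-potential with $\theta\le81(\kappa\rho(\K))^3$.
\end{proposition}
The proof is given in Section~\ref{sec:pot}.

\begin{proposition}\label{prop:smooth}
Suppose that $\K$ has a $\theta$-potential and a quadratic group with orbit codimension $m$.
Then $\K$ admits an LHSCB with parameter $(2m\theta)^{O(m)}$ and with the invariance described in Theorem~\ref{thm:upper}.
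\end{proposition}
The proof is given in Section~\ref{sec:smooth}.

\pf{ of Theorem~\ref{thm:upper}}
The subgroup from Proposition~\ref{prop:quad} has orbit codimension at most $2m^2$.
Propositions~\ref{prop:chain} and~\ref{prop:pot} give a $\theta$-potential with $\theta\le\exp(O(m^6))$.
Now apply Proposition~\ref{prop:smooth} to the subgroup.
\qed

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $m\ge3$ there is a proper spectrahedral cone $\K$, with a unipotent group of automorphisms of orbit codimension at most $m$, such that $\nu(\K)\ge1.02^m$.
\end{theorem}
The proof is given in Section~\ref{sec:lowerproof}.

\section{Conjugate Gradients and Inverse Hessians}\label{sec:conj}

As in \cite{KAV}, the \emph{conjugate gradient} $g^\ast(y)$ at $y\in\intr(\K^\ast)$ is the negative of the minimizer of $\ip yx+f(x)$.
The following consequence of invariance is elementary.
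It is an interior version of the bilinear complementarity relations studied in \cite{RNPA}.

\begin{proposition}\label{prop:conj}
Let $G\subset\Aut(\K)$ be a triangular group with Lie algebra $\mathfrak g$ of dimension $\dim V-k$.
Let $f$ be an LHSCB such that $f\circ u-f$ is constant for $u\in G$, and write $f(e^\xi x)=f(x)-\chi(\xi)$, where $\chi$ is linear on $\mathfrak g$.
Then $-g^\ast(y)$ is the minimizer of $\ip yx+f(x)$ on the $k$-dimensional affine space:
\[
\{x:\ip y{\xi x}=\chi(\xi)\ \ \forall\xi\in\mathfrak g\}.
\]
Moreover $H(x)^{-1}\xi^\top g(x)=-\xi x$ for $\xi\in\mathfrak g$, which gives the inverse Hessian on a subspace of codimension $k$.
\end{proposition}
\pf{}
Differentiating the invariance gives $\ip{-g(x)}{\xi x}=\chi(\xi)$, and $-g(x)=y$ at $x=-g^\ast(y)$.
Differentiating again gives $H(x)\xi x+\xi^\top g(x)=0$.
If $\xi^\top y=0$ for an interior $y$, then $e^{t\xi}$ is bounded by \eqref{eq:pos}.
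As $\xi$ has real eigenvalues, this forces $\xi=0$, which gives both dimension counts.
\qed

\section{Proofs for the Upper Bound}\label{sec:upperproofs}

\subsection{Quadratic Subgroups}\label{sec:quad}

\pf{ of Proposition~\ref{prop:quad}}
We use induction on $m$.
If $\dim V=1$ then $U$ is trivial, so assume $\dim V\ge2$.
Fix $x\in\intr(\K)$, $y_0\in\intr(\K^\ast)$, and $z$ from Lemma~\ref{lem:basic}.
Define:
\[
W\coloneqq\{w\in V:\exists C\ \ \ip yw^2\le C\ip yz\ip yx\ \ \forall y\in\K^\ast\},
\qquad
\ft\coloneqq\{\xi\in\fu:\xi V\subset W\}.
\]
The subspace $W$ is invariant, because $uz=z$ and $ux\preceq|ux|_x\,x$ for $u\in U$.
Hence $\ft$ is an ideal.

Suppose that $0\ne\xi\in\fu$ and $\xi x\in W$, and let $2j$ be the degree of $e^{t\xi}$.
For all $y\in\K^\ast$ and all $t$:
\[
\ip y{e^{t\xi}\xi x}^2\le C\ip yz\ip y{e^{t\xi}x}.
\]
Comparing degrees at $y=y_0$ gives $2(2j-1)\le2j$, so $\xi^3=0$.
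Comparing the coefficients of $t^2$ gives $\xi^2x\preceq Cz$.
For $0\preceq v\preceq x$ the quadratic $\ip y{e^{t\xi}v}$ is nonnegative, and $\xi^2\K\subset\K$.
Thus $\ip y{\xi v}^2\le2\ip yv\ip y{\xi^2v}\le2C\ip yx\ip yz$, and $\xi\in\ft$.
We have shown that $W\cap\fu x=\ft x$, and so:
\begin{equation}\label{eq:W}
\dim W\le\dim\ft+m,\qquad \tau^3=0\quad\forall\tau\in\ft.
\end{equation}

Take a complete invariant flag $\bbR z=Z_1\subset Z_2\subset\cdots$.
The orbit of the restriction $y_0|_{Z_i}$ lies in the hyperplane of functionals that take the value $\ip{y_0}z$ at $z$.
If the orbit has dimension $i-1$, it is open and closed in this hyperplane and hence equal to it.
In that case $\K\cap Z_i=\bbR_+z$.
This cannot happen for $Z_i=V$, so there is a first index $i\ge2$ for which the orbit has dimension at most $i-2$.
Put $Y\coloneqq Z_{i-1}$, so that $\K\cap Y=\bbR_+z$.

Suppose that $0\ne\xi\in\fu$ and $\xi x\in Y$, and let $2j$ be the degree of $e^{t\xi}$.
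Then $\xi^{2j}x$ is a positive multiple of $z$.
For $y\in\K^\ast$, the coefficients $a_l$ of the nonnegative polynomial $\ip y{e^{t\xi}x}$ satisfy $\sum_l|a_l|\le C\ip yx$, with $C$ independent of $y$.
Substituting $t=1/s$ gives $a_{2j}+a_{2j-1}s+C\ip yxs^2\ge0$ for $|s|\le1$.
Minimizing over $s$ yields $a_{2j-1}^2\le4C\ip yx\,a_{2j}$.
Hence $w\coloneqq\xi^{2j-1}x$ lies in $W\cap Y$, and $\ip{y_0}{\xi w}>0$.
The linear map $\xi\mapsto(\xi^\top y_0)|_{W\cap Y}$ is therefore injective on $\{\xi\in\fu:\xi x\in Y\}$.
This space has dimension at least $\dim Y-m$, so $\dim(W\cap Y)\ge\dim Y-m$.
Together with \eqref{eq:W}, this shows that the invariant subspace $Z\coloneqq Z_i+W$ satisfies:
\[
\dim Z\le\dim W+m+1\le\dim\ft+2m+1.
\]

Let $U_1$ be the stabilizer of $y_0|_Z$.
By the choice of $i$, $\dim U-\dim U_1\le\dim Z-2$.
Let $V_1\coloneqq V/(Z\cap\ker y_0)$, and let $\K_1\subset V_1$ be the dual of $\K^\ast\cap V_1^\ast$.
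It is a proper cone because $y_0\in V_1^\ast$.
The group $U_1$ preserves $\K_1$.
It acts faithfully, since by Lemma~\ref{lem:basic} applied to $\K^\ast$ only the identity fixes $y_0$.
Its orbit codimension is:
\[
\dim V-(\dim Z-1)-\dim U_1\le m-1.
\]
By induction $U_1$ has a subgroup $B_1=\{u_1(b)\}$ of codimension at most $(m-1)^2$ that is quadratic on $V_1$.
As an operator on $V$, $u_1(b)$ is still a polynomial in $b$, because $\exp$ and $\log$ are polynomial maps for unipotent groups.

Let $B\coloneqq B_1\exp(\ft)$, which is a unipotent group because $\ft$ is an ideal.
For $\tau\in\ft$ we have $e^\tau x-x\in Z$, and so:
\[
\ip{y_0}{u_1(b)e^\tau x}=\ip{y_0}{u_1(b)x}+\ip{y_0}{\tau x+\tfrac12\tau^2x}.
\]
The right side has degree at most two in $(b,\tau)$.
By \eqref{eq:pos} the same holds for every entry of $u_1(b)e^\tau$, so $B$ is quadratic.
A nonzero $\tau\in\ft$ does not stabilize $y_0|_Z$, since $\tau x\in Z$ and $\ip{y_0}{\tau^2x}>0$.
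Thus $\dim B=\dim B_1+\dim\ft$, and:
\[
\dim U-\dim B\le(\dim Z-2-\dim\ft)+(m-1)^2\le m^2.
\]
\qed

\subsection{Decreasing Chains}\label{sec:chain}

We first record some properties of a quadratic group $U\subset\Aut(\K)$.
For $y\in\K^\ast$ and $v\in\K$, the quadratic $t\mapsto\ip y{u(tb)v}$ is nonnegative.
Hence $Q(b)\K\subset\K$ and $\ip y{\xi_bv}^2\le4\ip yv\ip y{Q(b)v}$.
Applying this to $v=\frac12(|h|_x\,x\pm h)$ and using the Cauchy--Schwarz inequality gives:
\begin{equation}\label{eq:disc}
\ip y{\xi_bh}^2\le4|h|_x^2\,\ip yx\ip y{Q(b)x},
\qquad
|\xi_bh|_x\le2|h|_x\,|Q(b)x|_x^{1/2}.
\end{equation}
The coefficient of $t^2$ in $\log u(tb)$ is $Q(b)-\frac12\xi_b^2$, and it lies in $\fu$.
Therefore:
\begin{equation}\label{eq:sq}
\ip y{\xi_b^2x}=2\ip y{Q(b)x}\qquad\forall y\in\mathcal N_x.
\end{equation}
For $x\in\intr(\K)$ and $y\in\K^\ast$, let $c(x,y)\coloneqq\min_{u\in U}\ip y{ux}$.
This is the minimum of a nonnegative quadratic in $b$, so it is attained.
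If it is attained at $u$ then $u^\top y\in\mathcal N_x$.
Conversely $c(x,y)=\ip yx$ for $y\in\mathcal N_x\cap\K^\ast$.
We write:
\[
\mathcal Y_x\coloneqq\{y\in\mathcal N_x\cap\K^\ast:\ip yx=1\}.
\]

\pf{ of Proposition~\ref{prop:chain}}
Let $z$ be as in Lemma~\ref{lem:basic}.
Let $\pi:V\to V'$ be the quotient by the annihilator of the invariant face $\K^\ast\cap z^\perp$, and let $\K'\subset V'$ be the proper cone whose dual is this face.
The map $\pi$ preserves the order and takes interior points to interior points.
The group induced on $V'$ is quadratic.
Its orbit codimension is at most $m-1$, because $z\notin\fu x$ and $\pi z=0$.
Since $Q(b)z=0$:
\begin{equation}\label{eq:face}
Q(b)^\top\K^\ast\subset(\K')^\ast.
\end{equation}
We argue by induction on $m$.
If $V'=\{0\}$, all quantities attached to $\K'$ are taken to be zero.

\emph{Step 1: the functional $\bar y_x$.}
The compact convex set $\mathcal Y_x$ has dimension at most $m-1$.
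By Minkowski's bound on the asymmetry of a convex body about its centroid, the centroid $y_c$ satisfies $y\preceq my_c$ for all $y\in\mathcal Y_x$.
Any $y\in\K^\ast$ with $\ip yx=1$ can be written as $u(b)^\top y_1$ with $y_1\in\mathcal N_x\cap\K^\ast$.
Then $y_2\coloneqq Q(b)^\top y_1$ lies in $(\K')^\ast$, and $\ip{y_1}x+\ip{y_2}x=1$.
If $\bar y'\in\mathcal N_x$ is the functional for $\K'$ at $\pi x$, then:
\[
y\preceq y+u(-b)^\top y_1=2y_1+2y_2\preceq2my_c+2\bar y'\eqqcolon\bar y_x.
\]
This gives \eqref{eq:center}, since $2m+2\cdot4^{m-1}\le4^m$.

\emph{Step 2: a short flag.}
Let $D$ be the largest length of a nonzero product of elements of $\fu$, and let $D'$ be the same number for $V'$.
If $D\ge1$, choose $x\in\intr(\K)$ and $y\in\K^\ast$ with $\ip y{\xi_b\xi_2\cdots\xi_Dx}\ne0$.
Put $v(t)\coloneqq e^{t_2\xi_2}\cdots e^{t_D\xi_D}x$.
In the inequality:
\[
\ip y{\xi_bv(t)}^2\le4\ip y{v(t)}\ip{Q(b)^\top y}{v(t)},
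\]
the left side has degree $2(D-1)$, and by \eqref{eq:face} the right side has degree at most $D+D'$.
Thus $D\le D'+2$, and $D\le2m$ by induction.
Let $Z_i$ be the subspace annihilated by all products of $i$ elements of $\fu$.
Then $Z_0=\{0\}$, $Z_{2m+1}=V$ and $\fu Z_i\subset Z_{i-1}$.

\emph{Step 3: counting large changes of the norm.}
Let $x(t)$, $t\in[0,1]$, be the piecewise linear path through a decreasing chain.
Put $R\coloneqq d(x(0),x(1))$ and $\rho'\coloneqq\rho(\K')$.
The norms $|\cdot|_t\coloneqq|\cdot|_{x(t)}$ are nondecreasing in $t$, and $|\cdot|_1\le e^R|\cdot|_0$.
For $s\le t$ define $\delta_0\coloneqq0$, $C_0\coloneqq1$, and for $i\ge1$:
\[
\delta_i(s,t)\coloneqq\log\max_{0\ne w\in Z_i}\frac{|w|_t}{|w|_s},\qquad
\Lambda_i\coloneqq2\kappa(m+1)^2e^{C_{i-1}+1},\qquad
C_i\coloneqq1+\log(2\Lambda_i).
\]
Note that $C_i=O(m^2)$ for $i\le2m+1$.
Let $n_i$ be the largest number of nonoverlapping intervals on which $\delta_i\ge C_i$, so $n_0=0$.
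We claim that:
\begin{equation}\label{eq:rec}
n_i\le mR+\bigl(m(C_{i-1}+1)+1\bigr)(n_{i-1}+\rho'R+1).
\end{equation}

Divide $[0,1]$ into \emph{epochs}.
An epoch that starts at $s$ ends as soon as $\delta_{i-1}(s,t)=C_{i-1}$, or $d(\pi x(s),\pi x(t))=1$, or $t=1$.
There are at most $n_{i-1}+\rho'R+1$ epochs.
On $Z_i$ define the norms:
\[
r_t(w)\coloneqq\max\bigl\{|w|_0,\ \tfrac12\sup\{|\xi_bw|_t:|Q(b)x(t)|_t\le1\}\bigr\}.
\]
They have three properties.
\begin{enumerate}
\item[(a)] $r_t(w)\le|w|_t$. This follows from \eqref{eq:disc}.
\item[(b)] $|w|_t\le2\kappa\,r_t(w)$ for $w\in Z_i\cap\fu x(t)$.
Indeed, scale $w=\xi_bx(t)\ne0$ so that $|Q(b)x(t)|_t=1$.
Then $|w|_t\le2$, while \eqref{eq:center} and \eqref{eq:sq} give $\kappa|\xi_bw|_t\ge\ip{\bar y_{x(t)}}{\xi_b^2x(t)}\ge2$.
\item[(c)] $r_t\le e^{C_{i-1}+1}r_s$ if $t$ lies in the epoch starting at $s$.
Indeed, $\xi_bw\in Z_{i-1}$ gives $|\xi_bw|_t\le e^{C_{i-1}}|\xi_bw|_s$.
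Also \eqref{eq:face} gives $Q(b)x(s)\preceq e\,Q(b)x(t)$, so $|Q(b)x(s)|_s\le e\,|Q(b)x(t)|_t$.
\end{enumerate}

Let $\Delta_n(t,s)$ be the largest absolute determinant of an $n\times n$ matrix $(\ip{\zeta_j}{w_l})$, where $w_l\in Z_i$, $r_s(w_l)\le1$, and each $\zeta_j$ has norm at most one in the dual of $|\cdot|_t$.
Put $\Delta_0\coloneqq1$ and:
\[
P(t,s)\coloneqq\max_{0\le n\le m}\Lambda_i^{-n}\Delta_n(t,s).
\]
This is nondecreasing in $t$.
Since $\Delta_n\le n!\,e^{nR}$ and $\Lambda_i\ge m$, we have $1\le P\le e^{mR}$.

Let $t\le t'$ lie in the epoch starting at $s$.
Any $m+1$ vectors $w_l$ have a linear combination $w\in\fu x(t')$ whose largest coefficient has absolute value one.
If all $r_s(w_l)\le1$, then (b) and (c) give $|w|_{t'}\le\Lambda_i/(m+1)$.
Substituting $w$ for the corresponding column and expanding along it gives:
\begin{equation}\label{eq:top}
\Delta_{m+1}(t',s)\le\Lambda_i\Delta_m(t',s).
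\end{equation}
Suppose now that $\delta_i(t,t')\ge C_i$.
Choose $w\in Z_i$ with $|w|_t=1$, and $\zeta$ of norm one in the dual of $|\cdot|_{t'}$ with $\ip\zeta w\ge e^{C_i}$.
By (a), $r_s(w)\le1$.
Append the row $\zeta$ and the column $w$ to a matrix attaining $\Delta_n(t,s)$, and expand along the new column.
This gives:
\[
e^{C_i}\Delta_n(t,s)\le\Delta_{n+1}(t',s)+n\Delta_n(t',s).
\]
Using \eqref{eq:top} when $n=m$, we obtain $e^{C_i}P(t,s)\le2\Lambda_iP(t',s)$, that is, $P(t',s)\ge e\,P(t,s)$.

We now follow $\log P(t,s)$ as $t$ increases, with $s$ the start of the current epoch.
It stays in $[0,mR]$ and does not decrease within an epoch.
It gains at least one over each counted interval inside an epoch.
By (c) it loses at most $m(C_{i-1}+1)$ at each change of epoch.
Each change of epoch is interior to at most one counted interval.
This proves \eqref{eq:rec}.

\emph{Step 4: the length of the chain.}
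Put $C\coloneqq C_{2m+1}$, and note that $\delta_{2m+1}(s,t)=d(x(s),x(t))$.
By \eqref{eq:rec}, the path can be cut into at most $n_{2m+1}+1\le(2m)^{O(m)}(\rho'+1)(R+1)$ pieces $[s,t]$ with $d(x(s),x(t))\le\min\{C,R\}$.
Adding the cut points to the chain does not decrease its length.
A step $v\in\K$ within the piece $[s,t]$ has length at most $|v|_t\le\ip{\bar y_{x(t)}}v$.
The piece therefore has length at most:
\[
\ip{\bar y_{x(t)}}{x(s)-x(t)}\le\kappa e^{C}\min\{C,R\}.
\]
As $(R+1)\min\{C,R\}\le(C+1)R$, we conclude that $\rho(\K)\le\exp(O(m^2))(\rho'+1)$.
The bound follows by induction.
\qed

\subsection{Convex Potentials}\label{sec:pot}

\pf{ of Proposition~\ref{prop:pot}}
Put $\rho\coloneqq\rho(\K)$, $\mu\coloneqq\log(2\kappa\rho)$, $R\coloneqq2\mu+3$ and $\theta\coloneqq\kappa\rho e^R\le81(\kappa\rho)^3$.
A \emph{process from $x$} is a sequence $X_0=x,X_1,\dots,X_T$ of random points of $\intr(\K)$, adapted to a filtration $(\mathcal F_t)$ of a finite probability space, such that:
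\[
v_t\coloneqq X_t-\bbE[X_{t+1}\mid\mathcal F_t]\in\K.
\]
We claim that every such process satisfies:
\begin{equation}\label{eq:mart}
\bbE\,\tsum_{t<T}|v_t|_{X_t}\le\theta\bigl(\bbE\log|x|_{X_T}+R+\mu\bigr).
\end{equation}

Let $\tau_0\coloneqq0$.
Let $\tau_{i+1}$ be the first $t>\tau_i$ with $d(X_t,X_{\tau_i})>R$, or $T$ if there is none.
Put $W_i\coloneqq X_{\tau_i}$ and $J\coloneqq\min\{i:\tau_i=T\}$.
For $\tau_i\le t<\tau_{i+1}$ we have $|v_t|_{X_t}\le e^R\ip{\bar y_{W_i}}{v_t}$.
Also $\bbE[\sum_{t\ge\tau_i}v_t\mid\mathcal F_{\tau_i}]\preceq W_i$, and the event $\{i<J\}$ belongs to $\mathcal F_{\tau_i}$.
The left side of \eqref{eq:mart} is therefore at most $\kappa e^R\,\bbE J$.

To bound $\bbE J$, put $\gamma\coloneqq e^{-1/\rho}$ and define for $i\le J$:
\[
Y_i\coloneqq\tsum_{j=i}^J\gamma^jW_j,\qquad M_i\coloneqq\tsum_{j=i}^J\gamma^{j-i}|W_j|_{W_i}.
\]
The points $Y_i$ form a decreasing chain, with $\gamma^iW_i\preceq Y_i\preceq M_i\gamma^iW_i$ and $M_J=1$.
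By \eqref{eq:center} and optional stopping, $\bbE[M_i\mid\mathcal F_{\tau_i}]\le\kappa/(1-\gamma)\le2\kappa\rho$ on $\{i<J\}$.
Jensen's inequality gives $\bbE\log M_0\le\mu$ and $\bbE\sum_{i<J}\log M_i\le\mu\,\bbE J$.
By the triangle inequality and the definition of $\rho$:
\begin{align*}
R(J-1)\le\tsum_{i<J}\,d(W_i,W_{i+1})
&\le\rho\,d(Y_0,Y_J)+J/\rho+2\tsum_{i<J}\log M_i\\
&\le\rho\log|x|_{X_T}+\rho\log M_0+2J+2\tsum_{i<J}\log M_i.
\end{align*}
Taking expectations gives $\bbE J\le\rho\,\bbE\log|x|_{X_T}+\rho\mu+R$, which proves \eqref{eq:mart}.

Fix $x_0\in\intr(\K)$ and define, with the infimum over all processes from $x$:
\[
\Phi(x)\coloneqq\inf\ \bbE\bigl[\theta\log|x_0|_{X_T}-\tsum_{t<T}|v_t|_{X_t}\bigr].
\]
This is finite by \eqref{eq:mart}, since $|x|_{X_T}\le|x|_{x_0}|x_0|_{X_T}$.
Scaling a process shows that $\Phi$ is $\theta$-homogeneous.
Following one step by nearly optimal processes shows that $\Phi(x)\le\bbE\Phi(X_1)-|x-\bbE X_1|_x$ whenever $\bbE X_1\preceq x$.
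Hence $\Phi$ is convex, and $\Phi(x+v)\le\Phi(x)-|v|_{x+v}$ for $v\in\K$.
Subdividing the segment from $x$ to $x+v$ gives:
\[
\Phi(x)-\Phi(x+v)\ge\int_0^1|v|_{x+tv}\,dt=\log(1+|v|_x).
\]
\qed

\subsection{Smoothing}\label{sec:smooth}

\pf{ of Proposition~\ref{prop:smooth}}
Let $U$ be the quadratic group.
By Lemma~\ref{lem:avg} we may take the potential $\Phi$ to be $U$-invariant.
We multiply $\Phi$ and $\theta$ by $10^4m$, so that $\theta\ge10^4$ and:
\begin{equation}\label{eq:strong}
\Phi(x+v)\le\Phi(x)-2m\log(1+|v|_x)\qquad\forall v\in\K.
\end{equation}
For $y\in\intr(\K^\ast)$ define:
\[
\Psi(y)\coloneqq\inf_{x\in\intr(\K)}\{\Phi(x)+\theta\log\ip yx\},
\qquad
\Gamma(x,y)\coloneqq\Phi(x)+\theta\log c(x,y)-\Psi(y)\ge0.
\]
If $-y$ is a subgradient of $\Phi$ at $x$, then $\ip yx=\theta$, and $y\in\intr(\K^\ast)$ by \eqref{eq:strong}.
The point $x$ minimizes $\Phi$ on the hyperplane $\ip y\cdot=\theta$, so it attains the infimum $\Psi(y)$, and $\Gamma(x,y)=0$.
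Both $\Psi$ and $\theta\log c(x,\cdot)$ are nondecreasing, and both increase by $\theta\log\lambda$ when $y$ is multiplied by $\lambda$.
Hence $\Psi$ is finite and $\Gamma(x,\cdot)$ is $2\theta$-Lipschitz for $d$.

By a \emph{class} we mean an orbit in $\intr(\K^\ast)$ of the maps $y\mapsto\lambda u^\top y$, with $\lambda>0$ and $u\in U$.
These maps are isometries of $d$.
The function $\Gamma(x,\cdot)$ is constant on each class, and each class has a representative in $\mathcal Y_x$.
Put $\varepsilon\coloneqq\theta^{-8}$, and let $\mathcal S$ be a maximal family of classes at mutual distance at least $\varepsilon$.
Every point of $\intr(\K^\ast)$ is then within $\varepsilon$ of a class in $\mathcal S$.
Define:
\[
f(x)\coloneqq\log\tsum_{y\in\mathcal S}\,e^{\Psi(y)}c(x,y)^{-\theta}=\Phi(x)+\log Z(x),
\qquad
Z(x)\coloneqq\tsum_{y\in\mathcal S}\,e^{-\Gamma(x,y)}.
\]
The terms do not depend on the representatives.
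In Steps 1--3 we fix $x$ and use representatives in $\mathcal Y_x$.

\emph{Step 1: convergence.}
For $y\in\mathcal Y_x\cap\intr(\K^\ast)$, let $a(y)\coloneqq\max_{v\in\K\setminus\{0\}}|v|_x/\ip yv$.
Scale a maximizer so that $\ip yv=1/\theta$, and use $x+v$ in the definition of $\Psi(y)$.
By \eqref{eq:strong}:
\begin{equation}\label{eq:gap}
\Gamma(x,y)\ge2m\log(a(y)/\theta)-1.
\end{equation}
In particular $a(y)\le3\theta$ if $\Gamma(x,y)\le1$.
Let $\|\cdot\|$ be the dual norm of $|\cdot|_x$.
For every $\zeta\in V^\ast$:
\begin{equation}\label{eq:order}
-a(y)\|\zeta\|\,y\preceq\zeta\preceq a(y)\|\zeta\|\,y.
\end{equation}
The representatives with $a(y)\le A$, where $A\ge1$, are therefore $\varepsilon/(2A)$-separated for $\|\cdot\|$.
They lie in the unit ball of the $m$-dimensional space $\mathcal N_x$, so there are at most $(5A/\varepsilon)^m$ of them.
Using \eqref{eq:gap} on the ranges $2^j\theta<a(y)\le2^{j+1}\theta$ gives:
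\begin{equation}\label{eq:Z}
Z(x)\le7(10\theta/\varepsilon)^m.
\end{equation}

\emph{Step 2: upper bounds on the derivatives.}
Let $|h|_x=1$ and $y\in\mathcal Y_x$.
Then:
\[
\ip y{u(b)(x+th)}=1+t\ip yh+t\ip y{\xi_bh}+\ip y{Q(b)x}+t\ip y{Q(b)h},
\]
and $|\ip y{Q(b)h}|\le\ip y{Q(b)x}$.
We diagonalize the two quadratic forms simultaneously and minimize over $b$.
For $|t|<1$ this gives:
\[
c(x+th,y)=1+t\ip yh-t^2\sum_i\frac{\beta_i}{1+t\lambda_i},
\]
where $\beta_i\ge0$, $|\lambda_i|\le1$, and by \eqref{eq:disc} (reading $0/0$ as $0$):
\[
q_y\coloneqq\tsum_i\beta_i=\sup_b\frac{\ip y{\xi_bh}^2}{4\ip y{Q(b)x}}\le1.
\]
Thus $c(x+th,y)^{-\theta}$ extends holomorphically to the disc $|t|\le1/(10\theta)$, where it is within $\frac12$ of $1$.
With the probabilities $p_y\coloneqq e^{-\Gamma(x,y)}/Z(x)$:
\[
f(x+th)-f(x)=\log\tsum_y\,p_y\,c(x+th,y)^{-\theta}.
\]
Each $c(\cdot,y)$ is smooth on $\intr(\K)$, because the form $\ip y{Q(b)x}$ has the fixed kernel $\{b:Q(b)=0\}$ when $x$ and $y$ are interior.
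Cauchy's estimates bound the derivatives of each term of the series by a multiple of that term, uniformly over the terms.
So $f$ is smooth, and Cauchy's estimates for $f$ give:
\begin{equation}\label{eq:der}
|\nabla^jf(x)[h,\dots,h]|\le j!\,(10\theta)^j\,|h|_x^j\qquad\forall j\ge1.
\end{equation}
Differentiating twice and dropping a variance term gives:
\begin{equation}\label{eq:hess}
\nabla^2f(x)[h,h]\ge\theta\,\tsum_y\,p_y\bigl(\ip yh^2+2q_y\bigr).
\end{equation}

\emph{Step 3: a lower bound on the Hessian.}
Keep $|h|_x=1$.
Choose $y_0\in\mathcal Y_x$ with $\Gamma(x,y_0)=0$, and put $\alpha\coloneqq1/(16\sqrt\theta)$.

First suppose that $h=\xi_bx+h_0$ with $|h_0|_x\le\alpha$.
Then $|\xi_bx|_x\ge\frac12$, so $|Q(b)x|_x\ge\frac1{16}$ by \eqref{eq:disc}.
A class in $\mathcal S$ within $\varepsilon$ of $y_0$ has a representative $y$ with $\Gamma(x,y)\le1$, and hence $a(y)\le3\theta$.
Thus $\beta\coloneqq\ip y{Q(b)x}^{1/2}\ge(48\theta)^{-1/2}\ge2\alpha$.
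By \eqref{eq:sq} and \eqref{eq:disc}, $\ip y{\xi_bh}\ge2\beta^2-2\alpha\beta\ge\beta^2$.
It follows that $q_y\ge\beta^2/4\ge1/(192\theta)$.

Otherwise $h$ is at distance greater than $\alpha$ from $\fu x$.
There is then $\zeta\in\mathcal N_x$ with $\|\zeta\|=1$ and $\ip\zeta h>\alpha$.
One of the points $y_0\pm\zeta/(6\theta^2)$, say $y_1$, satisfies $|\ip{y_1}h|\ge\alpha/(6\theta^2)\ge\theta^{-3}$.
By \eqref{eq:order}, $y_1\in\mathcal N_x\cap\intr(\K^\ast)$ and $d(y_0,y_1)\le1/\theta$.
Take $y_2$ in a class of $\mathcal S$ with $d(y_1,y_2)\le\varepsilon$, and let $u(b)$ attain $c(x,y_2)$.
Then $\ip{y_2}x\le2$, and since $b$ minimizes a quadratic:
\[
\ip{y_2}{Q(b)x}=\ip{y_2}x-c(x,y_2)\le(e^\varepsilon-e^{-\varepsilon})\ip{y_1}x\le3\varepsilon.
\]
By \eqref{eq:disc}:
\[
|\ip{u(b)^\top y_2-y_1}h|\le2\varepsilon+2\sqrt{6\varepsilon}+3\varepsilon\le\tfrac12\theta^{-3}.
\]
The representative $y\coloneqq u(b)^\top y_2/c(x,y_2)$ therefore has $|\ip yh|\ge\frac14\theta^{-3}$ and $\Gamma(x,y)\le3$.

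In either case, one term of \eqref{eq:hess} together with \eqref{eq:Z} shows that for all $x$ and $h$:
\begin{equation}\label{eq:low}
\nabla^2f(x)[h,h]\ge|h|_x^2/D,\qquad D=\theta^{O(m)}.
\end{equation}

\emph{Step 4: the barrier.}
The smooth $\theta$-homogeneous functions satisfying \eqref{eq:der} and \eqref{eq:low} form a set to which Lemma~\ref{lem:avg} applies.
We may thus assume that $f$ has the required invariance.
Let $x+h\in\intr(\K)$, $y\in\K^\ast\setminus\{0\}$ and $s\coloneqq\ip yh/\ip yx$.
Since $|h|_{x+th}\ge|s|/(1+ts)$, integrating \eqref{eq:low} gives:
\[
f(x+h)\ge f(x)+\ip{\nabla f(x)}h+(s-\log(1+s))/D.
\]
Taking $y$ to vanish at a given boundary point shows that $f\to\infty$ there.
By \eqref{eq:der} and \eqref{eq:low}, the function $(3000\,\theta^3)^2D^3f$ is self-concordant.
It is an LHSCB with parameter $\theta^{O(m)}$.
\qed

\section{Proof of the Lower Bound}\label{sec:lowerproof}

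In this section all objects depend on a parameter $\varepsilon\downarrow0$.
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that are independent of $\varepsilon$ but may depend on the other parameters.

\subsection{Admissible Functions}

Let $U\subset\Aut(\K)$ be unipotent.
We call a function on $\intr(\K)$ \emph{admissible} if it has the form:
\[
\omega(x)=\min\{M(x)[p,p]:p\in P,\ \lambda(p)=1\}.
\]
Here $P$ carries a unipotent representation of $U$, and $\lambda\ne0$ is an invariant functional.
The symmetric form $M(x)$ is linear in $x$, is positive definite for $x\in\intr(\K)$, and satisfies $M(ux)[up,up]=M(x)[p,p]$.
Admissible functions are positive, continuous, nondecreasing for $\preceq$, and positively homogeneous of degree one.
They are closed under positive multiples, sums and parallel sums $(\omega_1^{-1}+\omega_2^{-1})^{-1}$.
For the sum, restrict $M_1\oplus M_2$ to the subspace $\lambda_1=\lambda_2$.
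For the parallel sum, use $\lambda_1+\lambda_2$ on $P_1\oplus P_2$.

A \emph{family of type $(m,N,\beta)$}, with $N\ge2$ and $0<\beta\le1$, consists of the following for each small $\varepsilon$:
\begin{itemize}
\item a proper spectrahedral cone $\K$ and a unipotent group $U\subset\Aut(\K)$ with orbit codimension $m$;
\item interior points $x_0\succeq\dots\succeq x_N$ with $|x_0|_{x_N}\lesssim1/\varepsilon$;
\item admissible functions $\omega_0,\dots,\omega_N$ with $\omega_0(x_t)\asymp1$ for all $t$, and $\omega_t(x_t)\lesssim\varepsilon^\beta\omega_t(x_{t-1})$ for $t\in\iin N$.
\end{itemize}
The last condition gives $d(x_{t-1},x_t)\ge\beta\log(1/\varepsilon)-O(1)$.
By Lemma~\ref{lem:rho}, $\nu(\K)\ge N\beta-o(1)$.

\begin{lemma}\label{lem:step}
If there is a family of type $(m,N,\beta)$, then there is one of type $(m+3,\,17N^2,\,\beta/(16N))$.
\end{lemma}

\pf{ of Theorem~\ref{thm:lower}}
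Take $\bbR_+^3$ with the trivial group, the coordinate functions, and the points $(1,1,1)$, $(1,\varepsilon,1)$, $(1,\varepsilon,\varepsilon)$.
This is a family of type $(3,2,1)$.
Each use of Lemma~\ref{lem:step} multiplies $N\beta$ by $17/16$.
After $j$ uses, the orbit codimension is $3j+3$ and $\nu(\K)\ge2(17/16)^j-o(1)$.
Since $1.02^3<17/16$, this exceeds $1.02^{3j+5}$ for small $\varepsilon$.
\qed

\subsection{Lengthening a Chain}

\pf{ of Lemma~\ref{lem:step}}
Put $\delta\coloneqq\varepsilon^{\beta/(4N)}$, so that $\varepsilon\le\delta^{4N}$.
For $i\in\iin N$, scale $\omega_i$ so that $\omega_i(x_{i-1})=1$, and then replace it by $(\omega_i^{-1}+\omega_0^{-1})^{-1}+\delta^{4N}\omega_0$.
Along the piecewise linear path through the chain, we now have $\omega_i\asymp1$ up to $x_{i-1}$, and $\omega_i\asymp\delta^{4N}$ from $x_i$ onward.

\emph{Step 1: nodes and weights.}
Let $n\coloneqq2N^2$, $\eta_i\coloneqq\delta^{2i}$ and $\ell_i(\tau)\coloneqq\tau+\eta_i$.
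The \emph{nodes} are the numbers $a\delta^b$ with $a\in\iin{2N}$ and $b\in\iin{2N+1}$.
There are more than $n$ of them.
A \emph{state} is a vector $k\in\{0,\dots,N\}^N$, and we set $k_0=k_{N+1}=0$.
Each state selects exactly $n$ nodes:
\[
Z_k\coloneqq\{a\delta^{2i}:i\in\iin N,\ 2k_i<a\le2N\}\cup\{a\delta^{2i+1}:0\le i\le N,\ 1\le a\le k_i+k_{i+1}\}.
\]
For $v>0$ let $\pi_k(v)\coloneqq\prod_{\tau\in Z_k}(v+\tau)$ and $\Pi_k(v)\coloneqq v^{-1/4}\pi_k(v)$.
Increasing $k_i$ by one multiplies $\pi_k(v)$ by a factor $\asymp(v+\delta^{2i-1})(v+\delta^{2i+1})/(v+\delta^{2i})^2$.
Hence:
\begin{equation}\label{eq:pi}
\pi_k(v)\asymp\delta^{-k_i}\pi_0(v)\ \text{ if }v\asymp\delta^{2i},
\qquad
\pi_k(v)\asymp\pi_0(v)\ \text{ if }v\asymp\delta^{2i+1}.
\end{equation}
To each node we attach the admissible function:
\[
w_\tau\coloneqq\frac{\sqrt\tau}{\pi_0(\tau)^2}\cdot
\begin{cases}
\delta^{1-2\lceil a/2\rceil}\,\omega_i&\text{if }\tau=a\delta^{2i},\\
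\omega_0&\text{if }\tau=a\delta^{2i+1},
\end{cases}
\]
and we denote its data by $(P_\tau,M_\tau,\lambda_\tau)$.
We say that $x\in\intr(\K)$ is \emph{at state $k$} if $\omega_i(x)\asymp\delta^{4k_i}$ for $0\le i\le N$, and \emph{above state $k$} if these relations hold with $\gtrsim$.
Put $\mu_\tau\coloneqq w_\tau(x)\pi_k(\tau)^2/\sqrt\tau$.
At state $k$, \eqref{eq:pi} gives $\mu_\tau\asymp\delta^{2(k_i-\lceil a/2\rceil)+1}$ for $\tau=a\delta^{2i}$, and so:
\begin{equation}\label{eq:mu}
\mu_\tau\asymp1\ \text{ if }\tau=a\delta^{2i+1},\qquad
\mu_\tau\gtrsim1/\delta\ \text{ if }\tau=a\delta^{2i}\in Z_k,\qquad
\mu_\tau\lesssim\delta\ \text{ if }\tau=a\delta^{2i}\notin Z_k.
\end{equation}
The lower bounds also hold above state $k$.

\emph{Step 2: the new cone.}
Let $\mathcal P_n$ be the space of tuples $p=(r,(p_\tau))$, where $r$ is a polynomial of degree at most $n$, $p_\tau\in P_\tau$, and $\lambda_\tau(p_\tau)=r(\tau)$ at every node.
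Let $\mathcal P_{n-1}$ be the hyperplane where $\deg r<n$.
For an affine polynomial $\ell$ and $q=(r,(q_\tau))\in\mathcal P_{n-1}$, put $\ell q\coloneqq(\ell r,(\ell(\tau)q_\tau))\in\mathcal P_n$.

The new space consists of triples $X=(x,\varphi,s)$, where $x\in V$, $\varphi\in\mathcal P_n^\ast$, and $s$ is a linear functional on affine polynomials.
For $j\in\iin N$ and $0\le l<N$, let $\gamma_{jl}\coloneqq\delta^{-l-1/4}\eta_j\Pi_0(\eta_j)$.
On the space $\{(\alpha,p)\in\bbR\times\mathcal P_n:r(-\eta_j)=\alpha\gamma_{jl}\}$ define the quadratic form:
\[
M_{jl}(X)\coloneqq\alpha^2s(\ell_j)+2\alpha\varphi(p)+\tsum_\tau M_\tau(x)[p_\tau,p_\tau]/\ell_j(\tau).
\]
Let $\tilde\K$ be the spectrahedral cone of all $X$ such that $x\in\K$ and every $M_{jl}(X)$ is positive semidefinite.
It is pointed.
Indeed, if $\pm X\in\tilde\K$ then $x=0$, and $\varphi$ vanishes on the distinct hyperplanes $r(-\eta_1)=0$ and $r(-\eta_2)=0$.
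Thus $\varphi=0$, and then $s(\ell_1)=s(\ell_2)=0$.

For $x\in\intr(\K)$, let $G_{jl}(X)$ be the minimum of $M_{jl}(X)$ subject to $\alpha=1$.
If all $G_{jl}(X)>0$, then all the forms are positive definite and $X\in\intr(\tilde\K)$.
We exhibit such points in Step 4.
It follows that $\tilde\K$ is proper and that the forms are positive definite throughout its interior.

\emph{Step 3: the new group.}
The group $U$ acts on $\mathcal P_n$ through the components $p_\tau$, and on triples by $(x,\varphi,s)\mapsto(ux,\varphi\circ u^{-1},s)$.
For $q\in\mathcal P_{n-1}$ define $T_q(x,\varphi,s)\coloneqq(x,\varphi',s')$ by:
\[
\varphi'(p)\coloneqq\varphi(p)+\tsum_\tau M_\tau(x)[p_\tau,q_\tau],\qquad
s'(\ell)\coloneqq s(\ell)+2\varphi(\ell q)+\tsum_\tau\ell(\tau)M_\tau(x)[q_\tau,q_\tau].
\]
The form $M_{jl}(T_qX)$ is obtained from $M_{jl}(X)$ by the substitution $p\mapsto p+\alpha\ell_jq$.
This preserves the constraint on $r(-\eta_j)$, because $\ell_j(-\eta_j)=0$.
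Moreover $T_qT_{q'}=T_{q+q'}$ and $uT_qu^{-1}=T_{uq}$, and $T_q=I$ only for $q=0$.
These maps generate a unipotent group of automorphisms of $\tilde\K$, of dimension $\dim U+\dim\mathcal P_{n-1}$.
Its orbit codimension is $m+3$.
The functions $G_{jl}$ are admissible for this group, and so are the old admissible functions of $x$.

\emph{Step 4: estimates.}
We only use functionals of the form $\varphi(p)=\sum_{i\in\iin N}\sigma_ir(-\eta_i)$, which we write as $\varphi(r)$.
Minimizing over the components $p_\tau$ gives:
\[
G_{jl}(X)=s(\ell_j)+\min\bigl\{2\varphi(r)+\tsum_\tau w_\tau(x)r(\tau)^2/\ell_j(\tau):\deg r\le n,\ r(-\eta_j)=\gamma_{jl}\bigr\}.
\]
Fix a state $k$, and put:
\[
A_i\coloneqq\sigma_i\Pi_k(\eta_i),\qquad
B\coloneqq\frac{\gamma_{jl}}{\eta_j\Pi_k(\eta_j)}\asymp\delta^{k_j-l-1/4}.
\]
Let $r_0$ be the feasible polynomial that vanishes on $Z_k$.
Then:
\begin{equation}\label{eq:lin}
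\varphi(r_0)=B\,\tsum_iA_i\,\eta_i^{1/4}\eta_j^{3/4}.
\end{equation}
We claim that:
\begin{align}
G_{jl}(X)&\le s(\ell_j)+2\varphi(r_0)+O(\delta^{1/2})B^2\eta_j&&\text{if $x$ is at state $k$},\label{eq:Gup}\\
G_{jl}(X)&\ge s(\ell_j)+2\varphi(r_0)-O(\delta^{1/2})\tsum_iA_i^2(\eta_i+\eta_j)&&\text{if $x$ is above state $k$}.\label{eq:Glow}
\end{align}
Both use the fact that $\sqrt{\tau\eta_i}/(\tau+\eta_i)$ is at most $1$ for $\tau=a\delta^{2i}$, and is $O(\delta^{1/2})$ at all other nodes.
For \eqref{eq:Gup}, take $r=r_0$.
Since $|r_0(\tau)|\le\gamma_{jl}\pi_k(\tau)/\pi_k(\eta_j)$, \eqref{eq:mu} bounds the sum over the nodes by:
\[
B^2\eta_j\sum_{\tau\notin Z_k}\mu_\tau\frac{\sqrt{\tau\eta_j}}{\tau+\eta_j}\lesssim\delta^{1/2}B^2\eta_j.
\]
For \eqref{eq:Glow}, write $r=r_0+t\ell_j$ with $\deg t<n$.
The sum over the nodes is at least $E\coloneqq\sum_{\tau\in Z_k}w_\tau(x)t(\tau)^2\ell_j(\tau)$.
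For $\tau\in Z_k$ we have $\prod_{\tau'\in Z_k\setminus\{\tau\}}|\tau-\tau'|\asymp\pi_k(\tau)/\tau$.
Lagrange interpolation on $Z_k$ and the Cauchy--Schwarz inequality give:
\[
t(-\eta_i)^2\lesssim E\,\pi_k(\eta_i)^2\sum_{\tau\in Z_k}\frac{\tau^{3/2}}{\mu_\tau(\tau+\eta_i)^2(\tau+\eta_j)}.
\]
Now use $(\eta_i+\eta_j)/(\tau+\eta_j)\le(\tau+\eta_i)/\tau$ and \eqref{eq:mu}:
\[
\bigl(\sigma_it(-\eta_i)\ell_j(-\eta_i)\bigr)^2
\lesssim EA_i^2(\eta_i+\eta_j)\sum_{\tau\in Z_k}\frac{\sqrt{\tau\eta_i}}{\mu_\tau(\tau+\eta_i)}
\lesssim\delta^{1/2}EA_i^2(\eta_i+\eta_j).
\]
As $2\varphi(t\ell_j)+E\ge-\varphi(t\ell_j)^2/E$ for $t\ne0$, this proves \eqref{eq:Glow}.

By \eqref{eq:lin} and \eqref{eq:Glow}, $X\in\intr(\tilde\K)$ for small $\varepsilon$ whenever there are a state $k$ and an index $i$ such that:
\begin{equation}\label{eq:crit}
\begin{gathered}
x\text{ is above state }k,\qquad \sigma_j=0\ \ \forall j<i,\\
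0\le A_j\lesssim1\ \text{ and }\ s(\ell_j)\gtrsim\eta_i+\eta_j\ \ \forall j\in\iin N.
\end{gathered}
\end{equation}

\emph{Step 5: the new chain.}
On the segment from $x_{i-1}$ to $x_i$, choose successive points $x^{i,0}=x_{i-1},\dots,x^{i,N}=x_i$ with $\omega_i(x^{i,l})\asymp\delta^{4l}$.
The point $x^{i,l}$ is at the state $k^{i,l}\coloneqq(N,\dots,N,l,0,\dots,0)$, with $l$ in position $i$.
Let $s^i(\ell)\coloneqq\ell(\eta_i)$, and let $\varphi^{i,l}$ have the coefficients:
\[
\sigma_j=0\ \ (j<i),\qquad\sigma_i=\delta^l/\Pi_0(\eta_i),\qquad\sigma_j=1/\Pi_0(\eta_j)\ \ (j>i).
\]
Set $\varphi^{N+1,0}\coloneqq0$.
We start from $X_0\coloneqq(x_0,\varphi^{1,0},s^1)$.
For $i=1,\dots,N$ in turn, we make the first two moves below for $l=0,\dots,N-1$, and then the third.
\begin{enumerate}
\item Change $(x^{i,l},\varphi^{i,l},s^i)$ to $(x^{i,l},\varphi^{i,l+1},s^i)$.
\item Move the first component to $x^{i,l+1}$ in $16$ steps, each of which multiplies $\omega_i$ by a factor $\asymp\delta^{1/4}$.
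\item Change $(x_i,\varphi^{i,N},s^i)$ to $(x_i,\varphi^{i+1,0},s^{i+1})$.
\end{enumerate}
By \eqref{eq:pi}, every point with second component $\varphi^{i,l}$ satisfies \eqref{eq:crit} for the state $k^{i,l}$, where $k^{N+1,0}\coloneqq(N,\dots,N)$.
No move increases $x$, any $\sigma_j$, or any $s(\ell_j)$.
So if $X'$ follows $X$, then $2X-X'$ also satisfies \eqref{eq:crit}, and $X'\preceq2X$.
Multiplying the $t$th point by $2^{-t}$ gives a decreasing chain.
This changes our estimates only by constants.

Consider move 1 and the function $G_{il}$.
At the state $k^{i,l}$ we have $B\asymp\delta^{-1/4}$, $s^i(\ell_i)=2\eta_i$, and $A_j\asymp1$ for $j>i$.
Before the move $A_i\asymp1$, so \eqref{eq:lin} and \eqref{eq:Glow} give $G_{il}\gtrsim\delta^{-1/4}\eta_i$.
After the move $A_i\asymp\delta$.
Since $\eta_j^{1/4}\le\delta^{1/2}\eta_i^{1/4}$ for $j>i$, \eqref{eq:lin} and \eqref{eq:Gup} give $G_{il}\lesssim\eta_i$.

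Each of the $17N^2$ steps in moves 1 and 2 thus multiplies some admissible function by a factor $\lesssim\delta^{1/4}=\varepsilon^{\beta/(16N)}$.
We merge each move 3 with the preceding step, which preserves this property by monotonicity.
The function $\omega_0$ remains $\asymp1$ along the chain.

It remains to compare $X_0$ with the last point $X_\ast\coloneqq(x_N,0,s^{N+1})$.
For a small constant $c>0$, consider $X\coloneqq X_\ast-c\varepsilon X_0$.
Its first component is $\succeq x_N/2$, so it is above the state $(N,\dots,N)$.
For this state:
\[
|A_i|\lesssim\varepsilon\delta^{-N}\le\delta^{3N},\qquad B\lesssim1,\qquad s(\ell_j)\ge\tfrac12\eta_j\ge\tfrac12\delta^{2N}.
\]
By \eqref{eq:lin} and \eqref{eq:Glow}, all $G_{jl}(X)>0$ for small $\varepsilon$.
Hence $|X_0|_{X_\ast}\le1/(c\varepsilon)$, and we have a family of the required type.
\qed

\end{document}
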